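# Stein's Paradox Needs a Triangle: Shrinkage of Group Means under Restricted Borrowing

Claude

*Autonomous unpublished manuscript*

This paper asks which groups must be allowed to borrow from each other before the least squares estimator of their means can be dominated. In the Gaussian problem with known variances, each group has a set of donors, and its mean may be estimated by any function of their cell means. We show that least squares can be dominated if and only if three groups are all donors of one another. Shift equivariant estimators also need a fourth group that is a donor to all three. When dominance is impossible, we find the exact order of the largest average risk gain among estimators whose risk never exceeds that of least squares by more than $\varepsilon$. Unless the gain is zero, its order is $(\log_a(1/\varepsilon))^{-2^{-b}}$, where $\log_a$ is the $a$-fold iterated logarithm and the integers $a,b$ can be read off the donor graph. Every such order with $(a,b)\neq(0,0)$ occurs. Both results follow from theorems for correlated cell means and arbitrary linear restrictions on information. Factorial designs and moving windows serve as applications.

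## 1. Introduction

Estimates of group means can be improved by borrowing from other groups, but researchers are often willing to borrow only from some of them. A cell in a factorial design may be compared with the cells that differ from it in one regressor, a period with nearby periods, or a region with its neighbors. The resulting donor sets overlap, and the donor relation need not be symmetric.

The pairwise cross-smoothing (PCS) estimator of Heiler and Mareckova (2021) makes such restrictions easy to impose, since it has one smoothing parameter for every ordered pair of groups. They show that its plug-in version dominates ordinary least squares (OLS) if there are at least four groups and all pairs are used. We ask which pairs are needed. We answer this question for all estimators that respect the donor sets, and we quantify what remains possible when the required pairs are missing.

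Without restrictions, the sample mean is inadmissible exactly in dimension three or more (Stein, 1956; James and Stein, 1961). Shrinking towards an estimated common mean takes one more dimension (Lindley, 1962). Brown (1971) relates the threshold to the recurrence of diffusions. Mandelbaum and Shepp (1987) study the need to link observations when there are infinitely many means, and Brown and Zhao (2009) study admissibility for estimators that act on disjoint blocks. With disjoint blocks the restricted problem separates into classical ones. With overlapping donor sets it does not.

Many procedures borrow locally. Examples are thresholding with overlapping blocks (Cai and Silverman, 2001), multi-task averaging (Feldman et al., 2014; Blanchard et al., 2024) and spatial shrinkage (Barnhard, 2026). This literature provides risk bounds and oracle inequalities. Decisions with a common loss and different information are the subject of team theory (Radner, 1962), where the criterion is Bayes risk. We know of no earlier characterization of the donor graphs on which OLS can be dominated.

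When dominance is impossible, one can maximize the average gain subject to a bound on the maximal risk. This is the restricted Bayes problem of Hodges and Lehmann (1952). See Efron and Morris (1971) and Bickel (1983) for one normal mean, Berger (1982) and Chen (1988) for several, and Armstrong et al. (2025) for a related econometric problem. In these papers every component of the estimator may use all the data. The orders $\sqrt\varepsilon$ and $1/\log(1/\varepsilon)$ for one and two unrestricted means belong to this classical setting, and we do not claim them as new.

Our first contribution is a necessary and sufficient condition for dominance under any pattern of linear information restrictions. It involves only three groups at a time. For example, if the groups are split into two halves and each group may borrow from the whole opposite half, OLS cannot be dominated, however many groups there are.

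Our second contribution is the exact order of the restricted Bayes gain for every pattern. A gain obtained by some groups can be spent as a risk allowance by groups that observe them, so the two classical orders can be composed. We prove that the best such composition is optimal among all permitted estimators.

Section 2 sets up the model and examines the restricted plug-in estimator. Section 3 characterizes dominance. Section 4 gives the order of the gain. Section 5 contains two applications, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Restricted Cross-Smoothing

### 2.1. The Model

Let $X\sim\mathcal N(\delta,V)$, with $\delta\in\mathbb R^J$ unknown and $V$ known and positive definite. The loss of an estimator $T$ is $\sum_k\gamma_k(T_k-\delta_k)^2$, with given $\gamma_k>0$.

In the leading case, $X$ and $\delta$ are the cell means and the population means multiplied by $\sqrt n$, and $V=\operatorname{diag}(\gamma)^{-1}$. Here $\gamma_k$ is the share of cell $k$ divided by its error variance. Given the cell counts, this model is exact for normal errors with known variances. It is also the limit in which Heiler and Mareckova (2021) evaluate asymptotic risk. All our results concern this Gaussian problem.

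Write $T_k=X_k+g_k(X)/\sqrt{\gamma_k}$ with measurable $g_k$.

**Definition 1** *A pattern is a list of linear subspaces $W_1,\dots,W_J$ of $\mathbb R^J$. An estimator is permitted if $g_k(x+w)=g_k(x)$ for all $k$, all $x$ and all $w\in W_k$.*

Thus $W_k$ contains the directions that the correction for group $k$ cannot see. Our main examples come from donor sets $N_k\subset\{1,\dots,J\}$ with $k\in N_k$.

- In the *donor class*, $T_k$ depends only on $(X_j)_{j\in N_k}$. Here $W_k=\{w: w_j=0\text{ for } j\in N_k\}$.
- In the *equivariant donor class*, adding a constant to all cell means must also add it to all estimates, as it does for PCS. Here $W_k=\{w: w\text{ is constant on }N_k\}$.

Let $D_g(\delta)$ be the risk of $T$ minus the risk of the OLS estimator $X$. We say that $T$ dominates OLS if $D_g\le0$ everywhere, with strict inequality somewhere.

Let $e_k$ be the $k$-th unit vector and put
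$$v_k=\sqrt{\gamma_k}\,Ve_k,\qquad h_k(\delta)=E_\delta[g_k(X)],\qquad q_k(\delta)=E_\delta[g_k(X)^2].$$
If the risk is finite everywhere, $h_k$ and $q_k$ are smooth. Differentiating the normal density gives
$$D_g=\sum_k\big(q_k+2\partial_{v_k}h_k\big),\tag{2.1}$$
where $\partial_v$ is the derivative in direction $v$. If $g$ is smooth and bounded with bounded first derivatives, the identity of Stein (1981) gives
$$D_g(\delta)=E_\delta[\hat D_g(X)],\qquad \hat D_g=\sum_k\big(g_k^2+2\partial_{v_k}g_k\big).\tag{2.2}$$
Note that $\hat D_g$ is convex in $g$.

### 2.2. Plug-In Estimation

Let $V=\operatorname{diag}(\gamma)^{-1}$. For a set $S$ of groups, put
$$\gamma(S)=\sum_{j\in S}\gamma_j,\qquad \bar X_S=\frac{\sum_{j\in S}\gamma_jX_j}{\gamma(S)},\qquad Q_S=\sum_{j\in S}\gamma_j(X_j-\bar X_S)^2.$$
The plug-in PCS estimate for group $k$ is $\sum_j\omega_jX_j$, where the weights sum to one and minimize
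$$\Big(\sum_j\omega_j(X_j-X_k)\Big)^2+\sum_j\omega_j^2/\gamma_j .$$
Restricting the weights to $N_k$ yields
$$T_k=X_k-\frac{X_k-\bar X_{N_k}}{1+Q_{N_k}}.\tag{2.3}$$
This is a local version of the shrinkage rule of Thompson (1968) and Farebrother (1975).

**Proposition 2.1** *Let $\mathcal S$ be the collection of donor sets with at least two elements, and assume it is nonempty. For $S\in\mathcal S$ put*
$$t(S)=\sum_{k:\,N_k=S}\big(1-\gamma_k/\gamma(S)\big).$$

*(i) If $t(S)\ge5/2$ for all $S\in\mathcal S$, the risk of (2.3) is everywhere smaller than that of OLS.*

*(ii) If $t(S)<5/2$ for some inclusion-minimal member $S$ of $\mathcal S$, the risk of (2.3) is somewhere larger than that of OLS.*

Without restrictions, $t=J-1$, which gives the threshold $J\ge4$. With restrictions, dominance of the plug-in estimator requires that at least three groups have identical donor sets. The next section determines when this failure can be repaired by another estimator.

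## 3. Uniform Dominance

Vectors are *independent modulo* a subspace if no nontrivial linear combination of them lies in it.

**Theorem 3.1** *Consider any pattern and any $V$.*

*(i) A permitted estimator dominates OLS if and only if there are groups $k_1,k_2,k_3$ such that $v_{k_1},v_{k_2},v_{k_3}$ are independent modulo $W_{k_1}+W_{k_2}+W_{k_3}$. In that case the risk can be made strictly smaller everywhere.*

*(ii) Fix a group $k$. There is a permitted estimator with $D_g\le0$ and $P(T_k\ne X_k)>0$ if and only if, for some $k_1,k_2,k_3$, the vectors $v_{k_1},v_{k_2},v_{k_3}$ are independent modulo $W_k+W_{k_1}+W_{k_2}+W_{k_3}$.*

The linear statistics that vanish on $W_{k_1}+W_{k_2}+W_{k_3}$ are those available to all three groups. Dominance thus depends only on information that three groups have in common. In the donor class, the condition says that the covariance matrix between the three cell means and those of their common donors has rank three.

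Call three distinct groups a *mutual triangle* if each is a donor of the other two. The triangle is *anchored* if a fourth group, the anchor, is a donor to all three.

**Corollary 3.1** *Let $V$ be diagonal. OLS can be dominated in the donor class if and only if there is a mutual triangle. It can be dominated in the equivariant donor class if and only if there is an anchored mutual triangle. A dominating estimator can change the estimate for group $k$ if and only if $N_k$ contains such a triangle, together with its anchor in the equivariant case.*

For a symmetric donor relation, equivariant dominance therefore requires a clique of four groups. The four-group model of Heiler and Mareckova (2021) must be contained in every symmetric pattern that admits an equivariant improvement.

Their estimator also supplies the improvement. Let $V=\operatorname{diag}(\gamma)^{-1}$. For each clique $S$ with at least four groups, let $g^S$ be the PCS correction computed within $S$, with zero components outside $S$. Choose $\alpha_S\ge0$, not all zero, with $\sum_{S\ni k}\alpha_S\le1$ for each $k$, and put $g=\sum_S\alpha_Sg^S$. The Cauchy–Schwarz inequality gives $g_k^2\le\sum_S\alpha_S(g_k^S)^2$. Hence, by Proposition 2.1,
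$$D_g\le\sum_S\alpha_SD_{g^S}<0.\tag{3.1}$$

## 4. Risk Gains under Approximate Dominance

### 4.1. General Patterns

Let $\pi$ be a probability density with $\pi(\delta)\le C(1+|\delta|)^{-J-1}$, for example a normal density. Define
$$G(\varepsilon)=\sup\Big\{-\int D_g(\delta)\pi(\delta)\,d\delta:\ g\text{ permitted},\ \sup_\delta D_g(\delta)\le\varepsilon\Big\}.$$
If $v_k\in W_k$ for all $k$, then (2.1) gives $G=0$. We exclude this case. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants as $\varepsilon\to0$. The constants may depend on the pattern, $V$, $\gamma$ and $\pi$.

For a subspace $H$, define its extension and its *rank* by
$$\bar H=H+\operatorname{span}\{v_k:W_k\subset H\},\qquad r(H)=\dim\bar H-\dim H.$$
The rank counts the independent directions in which the groups that observe $X$ modulo $H$ can act. By Theorem 3.1, OLS cannot be dominated exactly when every subspace has rank at most two.

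**Definition 2** *A chain is a sequence of subspaces $H_1\subset\dots\subset H_m$, $m\ge1$, such that $\bar H_j\cap H_{j+1}\ne H_j$ for $j=1,\dots,m$, where $H_{m+1}=\mathbb R^J$.*

For $0<t\le1$, put
$$f_1(t)=\sqrt t,\qquad f_2(t)=\frac1{1+\frac12\log(1/t)}.$$
The *value* of a sequence $(r_1,\dots,r_m)$ of ones and twos is $f_{r_1}\circ\dots\circ f_{r_m}(\varepsilon)$. The value of a chain is that of its sequence of ranks. Let $\mathcal L$ be the finite family of all sums of the subspaces $W_k$, including $\{0\}$.

**Theorem 4.1** *Suppose that no permitted estimator dominates OLS. Then*
$$G(\varepsilon)\asymp\max\ f_{r(H_1)}\circ\dots\circ f_{r(H_m)}(\varepsilon),\tag{4.1}$$
*where the maximum is over all chains with members in $\mathcal L$. The same holds with the maximum over all chains.*

One group can turn a risk allowance $\eta$ into a gain of order $f_1(\eta)$, and two groups acting together can turn it into $f_2(\eta)$. Groups with more information can recognize the event on which this gain accrues and use it as their own allowance. Theorem 4.1 shows that no combination of overlapping groups does better, up to a constant, than the best single sequence of such steps.

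Write $\log_0x=x$ and $\log_{a+1}x=\log(\log_ax)$. We have $f_2(t^c)\asymp f_2(t)$ for every $c>0$. A sequence that contains $a$ twos and begins with exactly $b$ ones therefore has a value of order
$$\big(\log_a(1/\varepsilon)\big)^{-2^{-b}}.\tag{4.2}$$
The maximum in (4.1) is found by maximizing first $a$ and then $b$.

### 4.2. Donor Graphs

For independent cell means, the order can be read directly from the donor sets.

**Definition 3** *A ladder is a sequence of distinct groups $k_1,\dots,k_m$, each of which has all later ones as donors. Its $i$-th width is the number of groups among $k_i,\dots,k_m$ whose donor set contains all of $k_i,\dots,k_m$. A ladder is anchored if some group outside it is a donor to all its members.*

The last width is always one. A width of three or more produces a mutual triangle.

**Corollary 4.1** *Let $V$ be diagonal, and suppose that OLS cannot be dominated in the class considered. In the donor class, $G(\varepsilon)$ has the order of the largest value of the width sequence of a ladder. In the equivariant donor class, the same holds with anchored ladders.*

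**Corollary 4.2** *Under the assumptions of Theorem 4.1, $G(\varepsilon)$ has order (4.2) for nonnegative integers $(a,b)\ne(0,0)$. Every such pair occurs with diagonal $V$, both in the donor class and in the equivariant donor class.*

For a symmetric donor relation, ladders are cliques and their widths are $m,m-1,\dots,1$. Let $d$ be the size of the largest clique, reduced by one in the equivariant case. The gain has order $\sqrt\varepsilon$ if $d=1$ and order $1/\log(1/\varepsilon)$ if $d=2$. For $d\ge3$ there is exact dominance. With independent cell means, all other orders require asymmetric borrowing.

## 5. Applications

In this section $V=\operatorname{diag}(\gamma)^{-1}$, and we consider the equivariant donor class.

### 5.1. Application I: Factorial Designs

Let the groups be the cells of a full factorial design. Allow each cell to borrow from those that differ from it in one regressor. The cells of a clique vary in only one regressor, so the size of the largest clique is the largest number of categories.

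OLS can therefore be dominated if and only if some regressor has at least four categories. If the largest number of categories is three, then $G(\varepsilon)\asymp1/\log(1/\varepsilon)$. If all regressors are binary, then $G(\varepsilon)\asymp\sqrt\varepsilon$. These conclusions do not depend on the number of regressors.

### 5.2. Application II: Moving Windows

Let the groups be periods, and allow each period to borrow from $p\ge3$ lags and $\ell$ leads. Thus $N_k=\{k-p,\dots,k+\ell\}\cap\{1,\dots,J\}$. Assume $J\ge p+1$.

Table 5.1: Attainable Gain with $p\geq3$ Lags

| Leads | Dominance possible | Order of $G(\varepsilon)$ |
|---|---|---|
| $\ell=0$ | no | $\varepsilon^{2^{-p}}$ |
| $\ell=1$ | no | $1/\log_{p-1}(1/\varepsilon)$ |
| $\ell\ge2$ | yes | $1$ |

For $\ell\ge2$, the periods $2,3,4$ form a mutual triangle with anchor $1$. For $\ell\le1$ there is no mutual triangle. In that case a ladder and its anchor lie within $p+1$ consecutive periods, so an anchored ladder has at most $p$ members. The ladder $p+1,p,\dots,2$ with anchor $1$ attains this length. For $\ell=0$ all widths of all ladders are one. For $\ell=1$ this ladder has the largest possible widths $2,\dots,2,1$. Corollary 4.1 now gives the table.

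Consider also symmetric windows, $\ell=p$, with $J\ge p+2$. The set $N_1$ is minimal and is the donor set of period $1$ only. By Proposition 2.1, the plug-in estimator (2.3) fails to dominate OLS at every such bandwidth. The same holds for windows on a circle with $J\ge2p+2$, so this is not a boundary effect. By (3.1), dominance is restored by computing PCS on every block of $p+1$ consecutive periods and adding the corrections with weights $1/(p+1)$.

## 6. Concluding Remarks

Whether restricted borrowing can improve uniformly on least squares is decided by three groups and the information they share. When no three groups share enough, the same information structure determines the exact order of the trade-off between average gain and maximal risk.

The results assume a known covariance matrix and a fixed pattern. We have not determined the sharp constants in (4.1) or their growth with $J$. For the particular estimator (2.3), Proposition 2.1 is a full characterization only when no member of $\mathcal S$ strictly contains another.

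## A. Appendix

Throughout, $B$ is the closed unit ball of $\mathbb R^J$. The functions $f_1,f_2$ are increasing, and for $0<c,t\le1$ they satisfy
$$t\le f_1(t)\le f_2(t)\le1,\qquad f_r(ct)\ge cf_r(t),\qquad f_2(f_1(t))\le2f_2(t).\tag{A.1}$$

### A.1. Proof of (2.3) and Proposition 2.1

Let $S=N_k$ and write $\omega_j=\gamma_j/\gamma(S)+u_j$ for $j\in S$, where $\sum_ju_j=0$. Up to an additive constant, the criterion is
$$\Big(\sum_ju_j(X_j-\bar X_S)-(X_k-\bar X_S)\Big)^2+\sum_ju_j^2/\gamma_j.$$
Its unconstrained minimizer is $u_j=\gamma_j(X_j-\bar X_S)(X_k-\bar X_S)/(1+Q_S)$. This satisfies the constraint and gives (2.3).

Put $y_k=\sqrt{\gamma_k}(X_k-\bar X_S)$, so that $g_k=-y_k/(1+Q_S)$. We have $\partial_{v_k}y_k=1-\gamma_k/\gamma(S)$ and $\partial_{v_k}Q_S=2y_k$. The groups in $A=\{k:N_k=S\}$ therefore contribute
$$\frac{5\sum_{k\in A}y_k^2}{(1+Q_S)^2}-\frac{2t(S)}{1+Q_S}\tag{A.2}$$
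to $\hat D_g$. Since $\sum_{k\in A}y_k^2\le Q_S$, this is negative if $t(S)\ge5/2$. This proves (i).

For (ii), fix the coordinates of $\delta$ in $S$, put $\delta_j=j\tau$ for $j\notin S$, and let $\tau\to\infty$. By minimality, every other $S'\in\mathcal S$ has an element outside $S$. Hence $Q_{S'}\to\infty$ in probability, and by bounded convergence $D_g$ tends to the expectation of (A.2). It suffices to make that expectation positive.

Take $\delta_S=\lambda\xi$, where $Q_S(\xi)=1$. As $\lambda\to\infty$, the expectation of (A.2) multiplied by $\lambda^2$ tends to
$$5\sum_{k\in A}y_k(\xi)^2-2t(S).$$
Indeed, $\lambda^2$ times (A.2) is bounded on the event $Q_S\ge\lambda^2/4$, and the complement has exponentially small probability.

If $|A|\ge2$, choose $\xi$ supported on $A$ with weighted mean zero. The limit is then $5-2t(S)>0$. If $A=\{k\}$, choose $\xi$ proportional to $e_k$. Then $y_k(\xi)^2=t(S)$ and the limit is $3t(S)>0$. ∎

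### A.2. An Averaging Inequality

The argument combines the information inequality method of Hodges and Lehmann (1951) with cutoff priors as in Blyth (1951) and Brown (1971). Overlaps are handled by a product of difference operators, a standard device for sums of ridge functions (see Diaconis and Shahshahani, 1984, for its differential form).

Fix $0<\varepsilon\le1$ and a permitted $g$ with $D_g\le\varepsilon$. Define
$$d_k=\tfrac12q_k+2\partial_{v_k}h_k,\qquad s=\varepsilon-\sum_kd_k .$$
The functions $h_k,q_k,d_k$ are invariant under translation by $W_k$. By (2.1), $s=\varepsilon-D_g+\frac12\sum_kq_k$. Hence
$$s\ge\tfrac12\sum_kq_k\ge0,\qquad s\ge-D_g.\tag{A.3}$$

Let $\mathcal P(W)$ be the set of compactly supported probability measures on a subspace $W$. Such a measure acts on functions by $\kappa f(x)=\int f(x+w)\,\kappa(dw)$. These operators commute with each other and with derivatives. For a bounded, compactly supported $\psi\ge0$, put
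$$[f]_\psi=\sup_x\int f(x+y)\psi(y)\,dy,\qquad M_W(\psi)=\inf_{\kappa\in\mathcal P(W)}[\kappa s]_\psi\in[0,\infty].$$

The functional $M_W$ is monotone and invariant under translations of $\psi$. Further averaging cannot increase $[\kappa s]_\psi$, so by convolving two measures we see that $M_W$ is subadditive. In particular, if $\psi\le1$ is supported on $n$ translates of a bounded set $A$, then
$$M_W(\psi)\le nM_W(1_A).\tag{A.4}$$

**Lemma A.1** *Let $W$ be a subspace and $K$ a set of groups. For $k\in K$ choose any $u_k\in v_k+W+W_k$. For every compactly supported Lipschitz function $\phi$,*
$$M_W(\phi^2)\le2^J\Big(\varepsilon\|\phi\|^2+8\sum_{k\in K}\|\partial_{u_k}\phi\|^2+3\sum_{k\notin K}M_{W+W_k}(\phi^2)\Big),$$
*where $\|\cdot\|$ is the $L^2$ norm.*

**Proof:** We may assume that the right side is finite. For $k\in K$, choose $w_k\in W$ with $v_k-u_k-w_k\in W_k$. Then $\partial_{v_k}h_k=\partial_{u_k}h_k+\partial_{w_k}h_k$.

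Let $\chi$ be smooth and compactly supported on $W$, with $\int_W\chi^2=1$. If $W=\{0\}$, take $\chi=1$ and counting measure. Fix $x$ and define
$$\Lambda f=\int_W\int_{\mathbb R^J}f(x+y+z)\phi(y)^2\chi(z)^2\,dy\,dz,$$
$$b_k=\|\partial_{u_k}\phi\|+\|\phi\|\,\|\partial_{w_k}\chi\|,\qquad \beta=\varepsilon\|\phi\|^2+8\sum_{k\in K}b_k^2 .$$

*Groups in $K$.* Let $\nu\in\mathcal P(\mathbb R^J)$ and $k\in K$. Integrate by parts in $y$ and in $z$, and use the Cauchy–Schwarz inequality together with $(\nu h_k)^2\le\nu q_k$. This gives
$$|2\Lambda\nu\partial_{v_k}h_k|\le4b_k(\Lambda\nu q_k)^{1/2}\le\tfrac12\Lambda\nu q_k+8b_k^2.$$
Hence $-8b_k^2\le\Lambda\nu d_k\le\Lambda\nu q_k+8b_k^2$. For $s_K=\varepsilon-\sum_{k\in K}d_k$, summation and (A.3) yield
$$-\beta-2\Lambda\nu s\le\Lambda\nu s_K\le\beta.\tag{A.5}$$

*Groups outside $K$.* For each $k\notin K$, take $\kappa_k\in\mathcal P(W+W_k)$. Choose a linear map $P_k:W+W_k\to W$ with $w-P_kw\in W_k$ for all $w$, and let $\alpha_k\in\mathcal P(W)$ be the image of $\kappa_k$ under $P_k$. Invariance of $d_k$ gives $(\alpha_k-\kappa_k)d_k=0$. Since the operators commute,
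$$\prod_{k\notin K}(\alpha_k-\kappa_k)\,(s-s_K)=0.$$

Expand the product as $\alpha+\sum\pm\nu$, where $\alpha=\prod_{k\notin K}\alpha_k\in\mathcal P(W)$. The sum has fewer than $2^J$ terms, and each $\nu$ is a probability measure with at least one factor $\kappa_k$. By (A.5),
$$\Lambda\alpha s=\Lambda\alpha s_K+\sum\pm\Lambda\nu(s_K-s)\le\beta+\sum\big(\beta+3\Lambda\nu s\big).$$
If $\nu$ has the factor $\kappa_k$, then $\Lambda\nu s\le[\kappa_ks]_{\phi^2}$. The convolution of $\alpha$ with $\chi^2dz$ belongs to $\mathcal P(W)$. Taking the supremum over $x$ therefore gives
$$M_W(\phi^2)\le2^J\Big(\beta+3\sum_{k\notin K}[\kappa_ks]_{\phi^2}\Big).$$
Finally, take the infimum over the $\kappa_k$, and dilate $\chi$, keeping its norm equal to one, so that all $\|\partial_{w_k}\chi\|$ tend to zero. ∎

### A.3. The Upper Bound

Let $W\in\mathcal L$ be such that every subspace containing $W$ has rank at most two. Let $F_W$ be the maximum of $\varepsilon$ and the values of all chains in $\mathcal L$ with $H_1\supset W$. Then $\varepsilon\le F_W\le1$, and $F_W\to0$ as $\varepsilon\to0$. Also $F_{W'}\le F_W$ whenever $W'\supset W$.

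**Lemma A.2** *For such $W$, we have $M_W(1_B)\le CF_W$. If $r(W)=2$ and $u\in\bar W\setminus W$, then also*
$$M_W\big(1_{B+[-R,R]u}\big)\le C_uF_W\qquad\text{for }0\le R\le1/F_W.\tag{A.6}$$
*The constants do not depend on $g$ or $\varepsilon$.*

**Proof:** We use downward induction on $\dim W$. Let $K=\{k:v_k\in\bar W+W_k\}$, and call $W'=W+W_k$ a *successor* of $W$ if $k\notin K$. If $W_k\subset W$, then $v_k\in\bar W$ and $k\in K$. Successors therefore strictly contain $W$, and the induction hypothesis applies to them. The largest member of $\mathcal L$ has no successors, so the argument below also starts the induction.

Call a successor *linked* if $\bar W\cap W'\ne W$. In that case $W$ can be placed in front of any chain with $H_1\supset W'$. If $r(W)\ge1$, then $W$ alone is also a chain. Let $\eta$ be the maximum of $\varepsilon$ and of $F_{W'}$ over the linked successors. It follows that
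$$F_W\ge f_{r(W)}(\eta)\qquad\text{if }r(W)\ge1.\tag{A.7}$$

For any successor $W'=W+W_k$, the space $\overline{W'}$ contains both $\bar W+W'$ and the vector $v_k\notin\bar W+W'$. Counting dimensions gives
$$r(W')\ge r(W)+1\qquad\text{if }W'\text{ is not linked}.\tag{A.8}$$

Choose a complement $U$ of $W$ in $\bar W$. When proving (A.6), choose it to contain $u$. For $k\in K$ we can take $u_k\in U$ in Lemma A.1. Write $x=y+z$ with $y\in U$ and $z\in U^\perp$, and let $\phi(x)=\phi_0(y)\phi_1(z)$. Here $\phi_1$ is a fixed Lipschitz function with values in $[0,1]$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. The choice of $\phi_0$ depends on the rank. In every case $\phi^2\ge1_B$.

*Rank zero.* Here $U=\{0\}$, and we take $\phi_0=1$. Lemma A.1, (A.4) and the induction hypothesis give
$$M_W(\phi^2)\le C\Big(\varepsilon+\sum_{W'}F_{W'}\Big)\le CF_W.$$

*Rank two.* By (A.8), all successors are linked. Fix $u\in U\setminus\{0\}$ and put $\rho=4(1+|u|)\eta^{-1/8}$. Let
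$$\phi_0(y)=\begin{cases}1,&|y|\le\rho,\\ 2-\log|y|/\log\rho,&\rho<|y|\le\rho^2,\\ 0,&|y|>\rho^2.\end{cases}$$
Then $\int_U|\nabla\phi_0|^2\le C/\log\rho$, and the support of $\phi$ is covered by $C\rho^4$ unit balls. Lemma A.1, (A.4), (A.1) and (A.7) give
$$M_W(\phi^2)\le C\Big(\frac1{\log\rho}+\rho^4\eta\Big)\le C\big(f_2(\eta)+\sqrt\eta\big)\le CF_W.$$
If $R\le1/F_W$, then $R\le1/f_2(\eta)\le4\eta^{-1/8}$, so that $1+R|u|\le\rho$. Thus $\phi=1$ on $B+[-R,R]u$, which proves (A.6).

*Rank one.* Write $U=\mathbb Ru$ with $|u|=1$, and put $R=1/F_W$. Let $\phi_0$ equal one for $|y|\le R$ and decrease linearly to zero at $|y|=2R$. Then $\|\phi\|^2\le CR$ and $\|\partial_{u_k}\phi\|^2\le C/R$.

For a linked successor, (A.4) and the induction hypothesis give $M_{W'}(\phi^2)\le CR\eta$.

An unlinked successor has rank two by (A.8). It satisfies $u\in\overline{W'}\setminus W'$ and $R\le1/F_{W'}$. The support of $\phi$ is covered by a bounded number of translates of $B+[-R,R]u$. Hence (A.6), applied to $W'$, gives $M_{W'}(\phi^2)\le CF_{W'}\le CF_W$.

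By (A.7), $\eta\le F_W^2$. Lemma A.1 now gives
$$M_W(\phi^2)\le C(R\eta+1/R+F_W)\le CF_W.\qquad∎$$

### A.4. Proof of Theorem 3.1 and Corollary 3.1

*Necessity.* Suppose that the condition in (ii) fails for $k$. Then every subspace containing $W_k$ has rank at most two. If $D_g\le0$, Lemma A.2 applies to $W=W_k$ for every $\varepsilon\in(0,1]$. By (A.3) and the invariance of $q_k$, we have $\kappa s\ge q_k/2$ for all $\kappa\in\mathcal P(W_k)$. Therefore
$$\tfrac12\int_Bq_k\le M_{W_k}(1_B)\le CF_{W_k}.$$
Letting $\varepsilon\to0$ shows that $q_k$ vanishes on $B$, so $g_k=0$ almost everywhere. If the condition in (i) fails, this applies to every $k$.

*Sufficiency.* Let $W$ be the sum of subspaces appearing in (i) or (ii). Choose a linear map $y:\mathbb R^J\to\mathbb R^3$ that vanishes on $W$ and sends $v_{k_1},v_{k_2},v_{k_3}$ to the three unit vectors. Put $g_{k_i}=-y_i/(1+|y|^2)$ and set the other corrections to zero. This estimator is permitted, and
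$$\hat D_g=\frac{5|y|^2}{(1+|y|^2)^2}-\frac6{1+|y|^2}\le-\frac1{1+|y|^2}.$$
This proves (i), and also (ii) if $k$ is one of the three groups. Otherwise, add the permitted correction $g_k=\tau/(1+|y|^2)$. For $0<\tau\le1$ it raises $\hat D_g$ by at most $C\tau/(1+|y|^2)$. Thus $\hat D_g$ remains negative for small $\tau$.

*The corollary.* Let $W(S)$ denote the vectors that vanish on $S$ in the donor class, and the vectors that are constant on $S$ in the equivariant class. In both cases $W(S)+W(S')=W(S\cap S')$. For diagonal $V$, each $v_k$ is a positive multiple of $e_k$. Three distinct unit vectors are independent modulo $W(S)$ exactly when their indices belong to $S$ and, in the equivariant case, $S$ has a fourth element. Apply this to $S=N_{k_1}\cap N_{k_2}\cap N_{k_3}$ and to $S\cap N_k$. ∎

### A.5. Proof of Theorem 4.1

Lemma A.2 with $W=\{0\}$ gives $\sup_x\int_{x+B}s\le CF_{\{0\}}$. Cover $\mathbb R^J$ by unit balls centered on a lattice. The suprema of $\pi$ over these balls are summable, so (A.3) gives
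$$-\int D_g\,\pi\le\int s\,\pi\le CF_{\{0\}}.$$
Since $v_k\notin W_k$ for some $k$, there is at least one chain in $\mathcal L$, and $F_{\{0\}}$ is the right side of (4.1). This proves the upper bound.

It remains to attain the value of an arbitrary chain. Call $g$ *regular* if it is permitted, smooth and bounded, with bounded first derivatives.

**Lemma A.3** *Let $H\subset H'$ satisfy $\bar H\cap H'\ne H$ and $r=r(H)\in\{1,2\}$, and let $\rho'>0$. There are $c\in(0,1]$ and $\rho>0$ such that, for every $\eta\in(0,1]$, some regular $g$ satisfies*
$$\hat D_g\le\eta\,1_{H'+\rho'B}-cf_r(\eta)\,1_{H+\rho B}.$$

**Proof:** Choose groups $k_1,\dots,k_r$ with $W_{k_i}\subset H$ whose vectors $v_{k_i}$ form a basis of a complement $U$ of $H$ in $\bar H$. Give $U$ the inner product that makes this basis orthonormal. Decompose $\mathbb R^J=U\oplus Z\oplus H$, with components $y\in U$ and $z\in Z$.

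A vector field $\Phi(y,z)\in U$ defines permitted corrections through $\Phi=\sum_ig_{k_i}v_{k_i}$, with all other corrections zero. Then
$$\hat D_g=|\Phi|^2+2\operatorname{div}_y\Phi.$$

By assumption, $U\cap H'\ne\{0\}$. Choose orthonormal coordinates on $U$ whose first axis lies in $H'$. For a small $\sigma>0$, the set $H'+\rho'B$ then contains $\{|z|\le\sigma\}$ if $r=1$, and $\{|y_2|\le\sigma,|z|\le\sigma\}$ if $r=2$. Let $\zeta(z)\in[0,1]$ be smooth, equal to one near zero, and supported in $\{|z|\le\sigma\}$.

If $r=1$, take $\Phi=-\sqrt\eta\,\zeta(z)\tanh y$. Then
$$\hat D_g\le\eta\,\zeta(z)-2\sqrt\eta\,\zeta(z)/\cosh^2y,$$
which proves the claim.

If $r=2$, let $\varphi$ be a smooth probability density supported in $[-\sigma,\sigma]$ with $\varphi(0)>0$. Define
$$p_0(y)=\varphi(y_1)\varphi(y_2),\qquad p_1(y)=\eta\,\varphi(\eta y_1)\varphi(y_2).$$
Let $\Psi$ be the convolution of $p_1-p_0$ with the fundamental solution of the planar Laplacian, which is a constant multiple of $\log|y|$. Thus $\Delta\Psi=p_1-p_0$.

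We claim that $|\Psi|\le C/f_2(\eta)$. Both densities are bounded uniformly in $\eta$ and supported in the disc of radius $R=2\sigma/\eta$. For $|y|\le2R$, split the convolution at distance one from $y$. Local integrability of the logarithm bounds it by $C(1+\log(1+3R))$. For $|y|>2R$, we have $\big|\log|y-w|-\log|y|\big|\le\log2$ for all $w$ in the disc. Since $p_1-p_0$ has integral zero, $\Psi$ is bounded there by an absolute constant. This proves the claim. For fixed $\eta$, the same argument bounds the derivatives of $\Psi$.

Put $\theta=1+c_0f_2(\eta)\Psi$. Choose $c_0>0$, independently of $\eta$, so small that $\frac12\le\theta\le\frac32$ and $8c_0\sup\varphi^2\le1$. Following the logarithmic gradient construction of Stein (1981), take $\Phi=2\zeta(z)\nabla\log\theta(y)$. Since $\zeta^2\le\zeta$,
$$\hat D_g\le4\zeta\,\frac{\Delta\theta}{\theta}\le8c_0\,\zeta p_1-\tfrac83c_0f_2(\eta)\,\zeta p_0.$$
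The first term is at most $\eta1_{H'+\rho'B}$. The function $\zeta p_0$ is bounded away from zero on $H+\rho B$ for a small fixed $\rho$. ∎

Now take any chain $H_1\subset\dots\subset H_m$. Put $\eta_{m+1}=\varepsilon$ and $\eta_j=f_{r(H_j)}(\eta_{j+1})$, so that $\eta_1$ is its value. We construct regular $g^{(j)}$ with
$$\hat D_{g^{(j)}}\le\varepsilon-c_j\eta_j1_{H_j+\rho_jB},\tag{A.9}$$
where $c_j\in(0,1]$ and $\rho_j>0$ do not depend on $\varepsilon$.

For $j=m+1$, take $g^{(j)}=0$ and $c_j=\rho_j=1$. Given $g^{(j+1)}$, apply Lemma A.3 to $H_j\subset H_{j+1}$ with $\eta=c_{j+1}\eta_{j+1}$ and $\rho'=\rho_{j+1}$. Let $g^{(j)}$ be the average of the resulting correction and $g^{(j+1)}$. By convexity of $\hat D$, the terms on $H_{j+1}+\rho_{j+1}B$ cancel. By (A.1), (A.9) then holds with $c_j=cc_{j+1}/2$ and $\rho_j=\rho$.

By (2.2), $g^{(1)}$ has excess risk at most $\varepsilon$. Its average gain is at least
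$$c_1\eta_1\int P_\delta(X\in\rho_1B)\,\pi(\delta)\,d\delta-\varepsilon.$$
Since $\eta_1\ge\sqrt\varepsilon$, this is at least a positive constant times $\eta_1$ for small $\varepsilon$. Chains are strictly increasing, so only finitely many rank sequences occur. Both statements of the theorem follow. ∎

### A.6. Proof of Corollaries 4.1 and 4.2

Let $W(S)$ be as in Section A.4, and put $A(S)=\{k\in S:S\subset N_k\}$. Every member of $\mathcal L$ with positive rank has the form $W(S)$, with $|S|\ge2$ in the equivariant case. For such $S$, we have $W(S')\subset W(S)$ if and only if $S\subset S'$. Hence
$$\overline{W(S)}=W(S)+\operatorname{span}\{e_k:k\in A(S)\}.$$
The rank of $W(S)$ is thus $|A(S)|$ in the donor class and $\min\{|A(S)|,|S|-1\}$ in the equivariant class.

*From ladders to chains.* Given a ladder, let $S_i=\{k_i,\dots,k_m\}$, with the anchor added in the equivariant case, and put $H_i=W(S_i)$. The vector $e_{k_i}$ lies in $\bar H_i\cap H_{i+1}$ but not in $H_i$. These subspaces therefore form a chain, and its ranks are at least the widths of the ladder.

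*From chains to ladders in the donor class.* Let $W(S_1)\subset\dots\subset W(S_m)$ be a chain with ranks $r_j$. Write $A_j=A(S_j)$ and $S_{m+1}=\emptyset$. The sets $S_j$ strictly decrease, and
$$A_j\cap S_i\subset A_i\qquad\text{for }j\le i\le m.\tag{A.10}$$
The chain condition says that the disjoint sets $I_j=A_j\setminus S_{j+1}$ are nonempty. List the members of $I_1$, then those of $I_2$, and so on. This is a ladder, because every member of $I_j$ has all of $S_j$ as donors.

By (A.10), $A_j\subset I_j\cup\dots\cup I_m\subset S_j$. The width at the first member of $I_j$ is therefore at least $r_j$. By (A.1), the value of the ladder is at least that of the chain.

*From chains to ladders in the equivariant class.* Suppose first that $m\ge2$ and $S_m\subset A_{m-1}$. Then $r_{m-1}\ge|S_m|\ge r_m+1$, so the last two ranks are $2,1$. Delete the last member of the chain. By (A.1), this reduces the value by at most a factor of two. The last rank is now two, so the situation cannot recur.

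We can thus choose $o\in S_m$ outside $A_{m-1}$, where $A_0=\emptyset$. If $A_m\ne S_m$, choose it outside $A_m$ as well, which (A.10) permits. By (A.10), $o\notin A_j$ for all $j<m$. Consequently $r_j=|A_j\setminus\{o\}|$ for all $j\le m$.

For $j<m$, the chain condition provides a nonzero vector that is supported on $A_j$ and constant on $S_{j+1}$. It vanishes at $o$, hence on all of $S_{j+1}$. Therefore $A_j\not\subset S_{j+1}$. The preceding construction now applies to the sets $A_j\setminus\{o\}$ and gives a ladder with anchor $o$. Corollary 4.1 follows from Theorem 4.1.

*Corollary 4.2.* The first statement follows from (4.1) and (4.2). For $a=0$, take $J=b$ and $N_k=\{k,\dots,J\}$. All widths are one, and the longest ladder has $b$ members.

For $a\ge1$, take $J=a+b+1$ and
$$N_k=\{k,\dots,J\}\ \text{ for }k\le b+1,\qquad N_k=\{k-1,\dots,J\}\ \text{ for }k\ge b+2.$$
There are exactly $a$ pairs of mutual donors and no mutual triangle. The ladder $1,\dots,J$ has $b$ widths equal to one, then $a$ widths equal to two, then a final one.

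In any ladder, a width of two at position $i$ gives a pair of mutual donors whose earlier member is $k_i$. Distinct positions give distinct pairs, so no ladder has more than $a$ twos. A ladder with $a$ twos ends with a one, and so begins with at most $J-a-1=b$ ones. The order is therefore (4.2).

For the equivariant class, add to either example a group $o$ with $N_o=\{o\}$, and include it in every donor set. The anchored ladders are then exactly the ladders of the original example. ∎
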